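# The Least Possible Bias in Estimating the Power Criterion of an MMD Test

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the bias can be when estimating $J=\mathrm{MMD}^2/\sqrt{V_m}$, the criterion used to train kernels for two-sample tests and fair representations. Deka and Sutherland (2023) showed that it cannot be zero. Take any bounded nonconstant kernel, and all pairs of distributions whose normalized variance is at least $s^2$. We show that the least worst-case bias from $n$ samples, measured against the range of $J$, is $\exp(-(2+o(1))ns)$ as $s\to0$ and $ns\to\infty$. When $ns$ converges, we find the exact limit of the least bias, which depends on neither the kernel nor $m$. We also prove that no nonconstant function of $J$ has an unbiased estimator. This includes the power of a block test, for which, with a Gaussian kernel and no variance floor, no estimator has less worst-case bias than a constant guess.

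## 1 INTRODUCTION

A two-sample test based on the maximum mean discrepancy (MMD; Gretton et al., 2012) is only as good as its kernel. The kernel is therefore often learned, either to raise the power of the test (Sutherland et al., 2017; Liu et al., 2020) or, when a representation should conceal a protected attribute, to lower it (Deka and Sutherland, 2023). Both uses depend on the ratio $J$ of the squared MMD to the standard deviation of its estimator. Training on minibatches optimizes the *expectation* of an estimate of $J$, or of a function of $J$. Further steps average out the noise of that estimate, but its bias remains.

Deka and Sutherland (2023, Proposition 1) showed that no estimator of $J$ is unbiased on a class containing the mixtures of two distributions with positive MMD. Their result gives no size for the bias. It also does not apply to the block-test power that their method optimizes, which is a nonlinear function of $J$.

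We address both questions. Our main theorem gives matching upper and lower bounds on the least worst-case bias, including the constant in the exponent, for every bounded kernel and with no dependence on dimension. The lower bound uses distributions on two points. The upper bound shows that arbitrary distributions are asymptotically no harder. Its estimator learns a witness function from a few samples and reuses it many times.

Section 2 sets out the criterion and the tools we need, and Section 3 presents the results. The proofs are in the appendices.

## 2 PRELIMINARIES

Let $k$ be a measurable positive semi-definite kernel with separable reproducing kernel Hilbert space and feature map $\varphi(x)=k(x,\cdot)$. All distributions satisfy $\mathbb E\,k(X,X)<\infty$. Write $\mu_P$ and $\Sigma_P$ for the mean and covariance operator of $\varphi(X)$ when $X\sim P$. For a pair $(P,Q)$, put
$$\Delta=\mu_P-\mu_Q,\qquad \Sigma=\Sigma_P+\Sigma_Q,\qquad \mathrm{MMD}(P,Q)=\|\Delta\|.$$

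### 2.1 THE POWER CRITERION

**U-STATISTIC VARIANCE.** Let $(X_i,Y_i)$ be independent draws from $P\otimes Q$. The vectors $\xi_i=\varphi(X_i)-\varphi(Y_i)$ have mean $\Delta$ and covariance $\Sigma$. For $m\ge2$, the estimator $\frac1{m(m-1)}\sum_{i\ne j\le m}\langle\xi_i,\xi_j\rangle$ of $\mathrm{MMD}^2$ has variance
$$V_m=\frac4m\langle\Delta,\Sigma\Delta\rangle+\frac2{m(m-1)}\|\Sigma\|_{\rm HS}^2$$
(Wei et al., 2026). This follows by centering the $\xi_i$, after which the linear and quadratic terms are uncorrelated. With $\ell=2(m-1)$, we write
$$v=\frac{mV_m}4=\langle\Delta,\Sigma\Delta\rangle+\frac{\|\Sigma\|^2_{\rm HS}}{\ell},
\qquad
J=\frac{\mathrm{MMD}^2}{\sqrt{V_m}}=\frac{\sqrt m}2\,\frac{\|\Delta\|^2}{\sqrt v}.\tag{1}$$

**BLOCK POWER.** A level-$\alpha$ block test (Zaremba et al., 2013) with $b$ blocks of size $m$ has asymptotic power
$$\rho=\Phi\big(\sqrt b\,J-\Phi^{-1}(1-\alpha)\big)\in[\alpha,1],$$
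where $\Phi$ is the standard normal distribution function. Deka and Sutherland train on estimates of $\rho$.

### 2.2 ESTIMATORS AND POLYNOMIALS

An estimator is a real function, possibly randomized, of $n$ samples from each distribution. We require only that it be integrable on the class considered. The least worst-case bias for a functional $F$ on a class $\mathcal C$ of pairs is
$$\mathcal B_n(F,\mathcal C)=\inf_{\hat F}\ \sup_{(P,Q)\in\mathcal C}\big|\mathbb E\hat F-F(P,Q)\big|.$$

**MIXTURES.** If $P=(1-p)P_0+pP_1$ and $Q=(1-p')Q_0+p'Q_1$, then $\mathbb E\hat F$ is a polynomial of degree at most $n$ in each of $p$ and $p'$. To see this, expand the product measures (Bickel and Lehmann, 1969).

**POLYNOMIAL FUNCTIONALS.** We say that $F(P,Q)$ has *degree at most $r$* if it is the expectation of a bounded measurable function of $r$ independent pairs $(X_i,Y_i)$. It then has an unbiased estimator whenever $n\ge r$. Linear combinations preserve a degree bound, and degree bounds add under multiplication.

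**BEST APPROXIMATION.** Let $E_N(f;I)$ be the least uniform error in approximating $f$ on an interval $I$ by polynomials of degree at most $N$. Let $T_N$ be the Chebyshev polynomial. We use three classical facts (Achieser, 1956; Timan, 1963).

- *Markov's inequality.* A polynomial $R$ of degree $N$ satisfies $\sup_I|R'|\le 2N^2|I|^{-1}\sup_I|R|$.
- *Chebyshev's formula.* For $0<a_-<a_+$ and $t\ge0$,
$$E_N\Big(\frac1{p+t};[a_-,a_+]\Big)=\frac{1-\omega^2}{2(a_-+t)}\Big(\frac{1-\omega}{1+\omega}\Big)^N,\qquad \omega=\sqrt{\frac{a_-+t}{a_++t}}.\tag{2}$$
The best approximation attains this error with alternating signs at $N+2$ points.
- *Bernstein's theorem.* For $z\in\mathbb C$, define $\varrho(z)\ge1$ by $|z|+|z-1|=(\varrho+\varrho^{-1})/2$. For $r>1$, a continuous $f$ has $\limsup_N E_N(f;[0,1])^{1/N}\le1/r$ if and only if it extends holomorphically to $\{\varrho<r\}$. If the extension is bounded by $M$, the $j$th Chebyshev coefficient of $f$ has modulus at most $2Mr^{-j}$.

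## 3 MINIMIZING THE BIAS

### 3.1 TRANSFORMING THE CRITERION

One might hope to avoid the bias by estimating $J^2$, $\rho$, or some other transformation of $J$. Proposition 1 in Appendix A rules this out under the hypotheses of Deka and Sutherland: for an arbitrary function $g$, if $g(J)$ has an unbiased estimator on the mixtures of two distributions with positive MMD, then it is constant on them. In particular, no minibatch objective has an expectation that orders pairs of distributions exactly as $J$ does. The same proposition identifies the exponential rate of the least bias on such mixtures.

On the class of all pairs with $V_m>0$, more data does not help. Proposition 2 shows that the least bias for $J$ is infinite. For Gaussian kernels and many others, it also shows that the least bias for $\rho$ is exactly $(1-\alpha)/2$ for every $n$, which a constant estimator attains. Some restriction is therefore needed. Like Liu et al. (2020), we impose a lower bound on the variance.

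### 3.2 THE LEAST BIAS UNDER A VARIANCE FLOOR

Let $D=\sup_{x,y}\|\varphi(x)-\varphi(y)\|$, which is positive and finite for every bounded nonconstant kernel. Define
$$\mathcal C_s=\{(P,Q): v\ge s^2D^4\},\qquad J_{\max}=\frac{\sqrt m}{2s},\qquad \beta_n(s)=\frac{\mathcal B_n(J,\mathcal C_s)}{J_{\max}}.$$
By (1), $0\le J\le J_{\max}$ on $\mathcal C_s$. For $\tau>0$, also define
$$\mathcal A(\tau)=\inf_g\ \sup_{x\in\mathbb R}\Big|g(x)-\frac1{\sqrt{1+x^2}}\Big|,$$
where $g$ ranges over entire functions of exponential type at most $\tau$.

**Theorem 1.** *Let $k$ be any kernel with $0<D<\infty$. Let $m\ge2$ and $0<s\le1/100$.*

*(a) For every $n\ge1$,*
$$\frac{\exp\big(-2(1+3s^{2/3})\,ns\big)}{25\sqrt{1+ns}}\ \le\ \beta_n(s)\ \le\ 3e^{-ns/2}.$$

*(b) For each $\eta>0$ there is $s_0>0$, depending only on $m$ and $\eta$, such that for $s\le s_0$ and every $n\ge1$ some estimator satisfies*
$$|\mathbb E\hat J-J|\le3e^{-(2-\eta)ns}\,J\qquad\text{on }\mathcal C_s.$$
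*Consequently, for fixed $m$,*
$$\beta_n(s)=\exp\big(-(2+o(1))\,ns\big)\qquad\text{as } s\to0\text{ and } ns\to\infty.$$

*(c) For fixed $m$, if $s\to0$ and $ns\to\tau\in(0,\infty)$, then $\beta_n(s)\to\mathcal A(2\tau)$.*

For example, fix $m$ and any positive tolerance. By (a) and (b), the smallest sample size at which the absolute bias can be kept within that tolerance on $\mathcal C_s$ is
$$n=(1+o(1))\,\frac{\log(1/s)}{2s}\qquad(s\to0).$$
Our lower bounds take one distribution to be a known point mass. The theorem therefore also holds for unequal sample sizes, with $n$ the smaller of the two.

### 3.3 CONSTRUCTING THE ESTIMATOR

Rescale the kernel so that $D=1$. The direct approach replaces $v^{-1/2}$ by a polynomial in $v$ and estimates the result without bias. Each power of $v$ consumes four sample pairs, and this gives the exponent $ns/2$ in (a). The two-point lower bound of Appendix B has exponent $2ns$.

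To close the gap, let $w=\ell^{-1}\sum_{i\le\ell}\xi_i$ be the witness function computed from exactly $\ell$ pairs. Since $\mathbb E[w\otimes w]=\Delta\otimes\Delta+\Sigma/\ell$,
$$v=\mathbb E\langle w,\Sigma w\rangle=\mathbb E\big[\operatorname{Var}_Pw+\operatorname{Var}_Qw\big].\tag{3}$$
Once $w$ and estimates of its two means are fixed, a single new pair gives an estimate of the bracket. We apply a polynomial of high degree *before* averaging over $w$, so the cost of learning $w$ is paid once for many powers.

The resulting functional is only approximately proportional to $v$. We therefore use it as a preconditioner when inverting $v+t$. Its error then slightly reduces the exponent and adds no separate term to the bias. Appendix C gives this construction, and Appendix D derives the limit in (c).

## 4 RELATED WORK

Sutherland et al. (2017) proposed choosing the kernel of a quadratic-time MMD test by maximizing $J$. Liu et al. (2020) applied the criterion to deep kernels and proved uniform convergence at rate about $n^{-1/3}$ under a variance floor. Deka and Sutherland (2023) transferred that guarantee to block power. Leman et al. (2026) obtained a sampling error of order $\sqrt{\log n/n}$ for a related regularized criterion. Those results bound the errors of particular estimators. Wei et al. (2026) simplified the variance formula, and Zhong et al. (2026) estimated the variance without bias for unequal sample sizes.

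The closest result to ours is Proposition 1 of Deka and Sutherland, which follows Bickel and Lehmann (1969) and Bińkowski et al. (2018). We know of no earlier quantitative version. Their proof treats $V_m$ as a cubic in the mixture weight, whereas it is a quartic (see Appendix A). Their conclusion is correct, and it follows from our Proposition 1 by a different argument.

Controlling bias by polynomial approximation is well established for functionals of discrete distributions (Paninski, 2003; Jiao et al., 2015). Wu and Yang (2019), in particular, use Chebyshev polynomials under a floor on the probabilities. Our functional does not split into a sum of one-dimensional terms, and the main work is to reach the one-dimensional constant nonetheless.

We borrow several other ideas. The polynomial in Lemma 1 is that of amplitude amplification, and reusing a small sample inside it is modeled on the collision algorithm of Brassard et al. (1998). Polynomial preconditioning comes from numerical linear algebra (Johnson et al., 1983). Lemma 3 is a version of Bernstein's limit relation, proved with Levitan's periodization (see Achieser, 1956; Timan, 1963). Proposition 2 is in the spirit of Bahadur and Savage (1956).

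## 5 CONCLUSION

We found the least worst-case bias for the MMD power criterion as the variance floor tends to zero: its exact limit when $n$ is of order $1/s$, and its exact exponent when $n$ is larger. Both are the same for all bounded nonconstant kernels.

The results have two limitations. First, the sharp constants are for fixed $m$. If $m$ grows as $s\to0$, part (a) determines the exponent only to within a factor of four. Second, we optimize bias alone. Any estimator with small bias at $n\ll s^{-2}$ has large variance, as shown at the end of Appendix B, so we do not claim that our estimators would improve training. The least bias under a variance constraint remains to be determined.

## A Bias on mixtures and without a variance floor

**Proposition 1.** *Let $k$ be any kernel, $m\ge2$, and $\mathrm{MMD}(P_0,P_1)>0$. Put $P_p=(1-p)P_0+pP_1$.*

*(a) Let $U\subseteq(0,1)^2$ be nonempty, open and connected, and let $g:[0,\infty)\to\mathbb R$ be any function. If some estimator is unbiased for $g(J(P_p,P_{p'}))$ at all $(p,p')\in U$, then this quantity is constant on $U$.*

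*(b) Suppose $\Sigma_{P_0},\Sigma_{P_1}\ne0$, which can always be arranged by shortening the segment. Let $v(p,p')$ be the polynomial $v(P_p,P_{p'})$, and set*
$$r_*=\min\{\varrho(z):z\in\mathbb C,\ p'\in[0,1],\ v(z,p')=0\}.$$
*Then $1<r_*<\infty$, and the class $\mathcal C=\{(P_p,P_{p'}):p,p'\in[0,1]\}$ satisfies $\limsup_n\mathcal B_n(J,\mathcal C)^{1/n}=1/r_*$.*

*Proof.* Rescaling $k$ leaves $J$ unchanged, so assume $\delta=\mu_{P_1}-\mu_{P_0}$ has norm one. We have
$$\Sigma_{P_p}=(1-p)\Sigma_{P_0}+p\Sigma_{P_1}+p(1-p)\,\delta\otimes\delta.\tag{4}$$
In particular, $v>0$ on $(0,1)^2$.

(a) Write $p=y+x$ and $p'=y-x$. Then $\Delta=2x\delta$ and
$$\Sigma=2(1-y)\Sigma_{P_0}+2y\Sigma_{P_1}+2(y-y^2-x^2)\,\delta\otimes\delta.$$
By (1), $v$ is a polynomial $\tilde v(x,y)$ of degree four in $y$, whose $y^4$ coefficient is the constant $4/\ell$. Also $J^2=4mx^4/\tilde v$. The mean of the estimator is a polynomial $R(x,y)$, equal to $g(J)$ on $U$.

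Let $j$ be an interior point of the interval $J(U)$, so $j>0$. The level set $\{J=j\}$ disconnects $U$ and is therefore infinite. Both $F_j=\tilde v-4mx^4/j^2$ and $R-g(j)$ vanish on it. Hence some irreducible factor $F\in\mathbb C[x,y]$ of $F_j$ shares infinitely many zeros with $R-g(j)$. By Bézout's theorem, $F$ divides $R-g(j)$.

Leading coefficients in $y$ multiply, and that of $F_j$ is constant. Thus $F$ has constant leading coefficient and positive degree in $y$. It follows that $F(0,y_0)=0$ for some $y_0\in\mathbb C$. Then $\tilde v(0,y_0)=0$ and $g(j)=R(0,y_0)$.

The quartic $\tilde v(0,\cdot)$ does not depend on $j$, so there are at most four possible values of $g(j)$. Allowing for the endpoints of $J(U)$, the continuous function $R$ takes at most six values on the connected set $U$. It is therefore constant.

(b) By (1) and (4), $v>0$ on $[0,1]^2$, and $v(\cdot,p')$ is a quartic with leading coefficient $1/\ell-1\ne0$. As $p'$ ranges over $[0,1]$, its roots form a nonempty compact set disjoint from $[0,1]$. So $r_*\in(1,\infty)$ is attained, say at $(z_*,p'_*)$.

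We have $\mathcal B_n\ge E_n(J(\cdot,p'_*);[0,1])$. If the upper limit were below $1/r_*$, Bernstein's theorem would extend $J(\cdot,p'_*)$ holomorphically to an ellipse containing $z_*$. The identity $J^2v=\frac m4(z-p'_*)^4$ would then hold at $z_*$. This is impossible, since $z_*\ne p'_*$.

Conversely, fix $1<r<r_*$. Each $J(\cdot,p')$ extends holomorphically to $\{\varrho<r\}$, with a bound uniform in $p'\in[0,1]$. Since $J$ is symmetric, its bivariate Chebyshev coefficients satisfy $|c_{ij}|\le Cr^{-\max(i,j)}$. Truncating to $i,j\le n$ gives uniform error $O(nr^{-n})$. The truncation has an unbiased estimator, because $\langle\varphi(X)-\mu_{P_0},\delta\rangle$ has mean $p$ under $P_p$. Let $r\uparrow r_*$. ∎

**Proposition 2.** *Let $k$ be nonconstant and $\mathcal C=\{(P,Q):V_m>0\}$. Then $\mathcal B_n(J,\mathcal C)=\infty$ for every $n$. Suppose also that $\|\varphi(x)-\varphi(y)\|$ takes arbitrarily small positive values, as it does for every nonconstant continuous kernel on a connected space. Then $\mathcal B_n(\rho,\mathcal C)=(1-\alpha)/2$ for every $n$.*

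*Proof.* Fix two points whose features are at distance $2d_0>0$. Given $x,y$ with $d=\|\varphi(x)-\varphi(y)\|>0$, one of the fixed points, $z$, satisfies $\|\varphi(z)-\varphi(x)\|\ge d_0$. For $0<p\le1/2$, consider
$$P=(1-p)\delta_x+p\delta_z,\qquad Q=(1-p)\delta_y+p\delta_z.$$
Here $\|\Delta\|=(1-p)d$ and $\|\Sigma\|_{\rm HS}\ge p(1-p)d_0^2$, so
$$J\le\frac{\sqrt{m\ell}\,d^2}{2p\,d_0^2}.\tag{5}$$
With the points fixed, $\Sigma\to0$ and $J\to\infty$ as $p\downarrow0$. The mean $R(p)$ of an estimator is a polynomial of degree at most $2n$, so it stays bounded. This proves the first claim.

Now let an estimator of $\rho$ have worst-case bias $B<\infty$. Then $|R|\le1+B$ on $[0,1/2]$, and $R(0)\ge1-B$. Markov's inequality gives
$$1-B-16n^2(1+B)p\le R(p)\le\rho(P,Q)+B.$$
Let $d\to0$ with $p$ fixed, so that $\rho\to\alpha$ by (5). Then let $p\to0$, to obtain $B\ge(1-\alpha)/2$. The constant estimator $(1+\alpha)/2$ attains this value. ∎

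## B Lower bound under a variance floor

From here on we rescale $k$ so that $D=1$, which changes neither $J$ nor $\mathcal C_s$. This appendix proves the lower bound in Theorem 1(a).

**A two-point family.** Put
$$\kappa=s^{2/3}\le\tfrac1{20},\qquad a_-=(1+2\kappa)s^2,\qquad a_+=1-2\kappa,\qquad c=1-1/\ell.$$
Choose $x_0,x_1$ whose feature distance $d$ satisfies $d^4\ge1-\kappa$. Let $Q=\delta_{x_0}$ and $P=(1-p)\delta_{x_1}+p\delta_{x_0}$. By (1),
$$v=d^4p(1-p)^2(1-cp),\qquad \frac J{J_{\max}}=sf(p),\qquad f(p)=\frac{1-p}{\sqrt{p(1-cp)}}.$$
Thus $v\ge(1-\kappa)p(1-p)^3$. At $a_+$ this bound equals $8(1-\kappa)(1-2\kappa)s^2\ge s^2$. At $a_-$ it is at least $(1+0.9\kappa)(1-3.3\kappa^3)s^2\ge s^2$. By log-concavity, $(P,Q)\in\mathcal C_s$ for all $p\in[a_-,a_+]$. Therefore
$$\beta_n(s)\ge s\,E_n(f;[a_-,a_+]).\tag{6}$$

**Reduction to one pole.** Let $\Gamma=(-\infty,0)\cup(1/c,\infty)$. The function $(p(1-cp))^{-1/2}$ is holomorphic off $\overline\Gamma$ and is $O(1/|p|)$ at infinity. Cauchy's formula gives, for $0<p<1$,
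$$f(p)=\frac1\pi\int_\Gamma\frac{1-p}{|t-p|}\,\frac{dt}{\sqrt{t(ct-1)}},
\qquad\text{where}\quad
\frac{1-p}{|t-p|}=\frac{|1-t|}{p-t}+\operatorname{sgn}t.\tag{7}$$

Let $N\in\{n,n+1\}$ be even, and put $t_0=s^2/(1+ns)$. Let $p_0<\dots<p_{N+1}$ be alternation points for the best degree-$N$ approximation of $1/(p+t_0)$ on $[a_-,a_+]$. Let $\Lambda$ be the negative of the divided difference at these points, scaled so that the absolute values of its coefficients sum to one.

The functional $\Lambda$ annihilates polynomials of degree at most $N$, so $\Lambda f\le E_N(f)\le E_n(f)$. For some $\lambda>0$,
$$\Lambda\Big(\frac1{p-t}\Big)=\frac\lambda{\prod_{i=0}^{N+1}(p_i-t)}.$$
This is positive on all of $\Gamma$, because the number of factors is even. It is increasing on $t<0$. At $t=-t_0$ it equals $E_N(1/(p+t_0))$, because the coefficients of $\Lambda$ alternate in sign.

Apply $\Lambda$ to (7) and keep only $t\in(-t_0,0)$. There $|1-t|/\sqrt{t(ct-1)}\ge|t|^{-1/2}$, so (2) yields
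$$E_n(f)\ge\frac{2\sqrt{t_0}}\pi\cdot\frac{1-\omega^2}{2(a_-+t_0)}\Big(\frac{1-\omega}{1+\omega}\Big)^{n+1},\qquad \omega^2=\frac{a_-+t_0}{a_++t_0}.\tag{8}$$

**Constants.** We have $a_-+t_0\le2.1s^2$ and $\omega^2\le3\kappa^3$. The second factor in (8) is therefore at least $0.23/s^2$. Also,
$$\omega\le\frac s{1-2\kappa}\Big(1+\frac1{2(1+ns)}\Big),\qquad \frac1{(1-2\kappa)(1-3\kappa^3)}\le1+3\kappa.$$
Using $\log\frac{1+\omega}{1-\omega}\le\frac{2\omega}{1-\omega^2}$, we get
$$(n+1)\log\frac{1+\omega}{1-\omega}\le(1+3\kappa)(2ns+2s+1)\le2(1+3\kappa)ns+1.2.$$
Since $\frac2\pi\cdot0.23\cdot e^{-1.2}>\frac1{25}$, inequalities (6) and (8) prove the lower bound. ∎

**Remark on variance.** At $p=a_-$ and $p=4a_-$, the values of $J$ differ by at least $0.45J_{\max}$. The $\chi^2$-divergence of the second sample law from the first is $(1+9a_-/(1-a_-))^n-1$, which is $O(ns^2)$ for $n\le s^{-2}$. By Cauchy–Schwarz, in this range any estimator with worst-case bias at most $J_{\max}/8$ has worst-case variance at least a constant times $J_{\max}^2/(ns^2)$.

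## C Upper bounds under a variance floor

Since $\|\xi_i\|\le1$, we have $\|\Delta\|^2+\operatorname{tr}\Sigma\le1$, and hence $v\le1$. The functional $\|\Delta\|^2=\mathbb E\langle\xi_1,\xi_2\rangle$ has degree at most two. The functional $v$ has degree at most four, because
$$v=\mathbb E\Big[\tfrac12\langle\xi_1,\xi_3-\xi_4\rangle\langle\xi_2,\xi_3-\xi_4\rangle+\tfrac1{4\ell}\langle\xi_1-\xi_2,\xi_3-\xi_4\rangle^2\Big].$$

### C.1 A bound uniform in $m$

For $I=[c_-,c_+]\subset(0,\infty)$, define a polynomial $g_{N,I}$ of degree at most $N-1$, equal to zero if $N=0$, by
$$1-x\,g_{N,I}(x)=T_N\Big(\frac{c_++c_--2x}{c_+-c_-}\Big)\Big/\,T_N\Big(\frac{c_++c_-}{c_+-c_-}\Big).$$
With $\omega=\sqrt{c_-/c_+}$, the denominator is at least one and at least $\frac12\big(\frac{1+\omega}{1-\omega}\big)^N$. Hence
$$|1-x\,g_{N,I}(x)|\le\min\big\{1,\ 2e^{-2N\sqrt{c_-/c_+}}\big\}\qquad(x\in I).\tag{9}$$

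We will use
$$v^{-1/2}=\frac1\pi\int_0^\infty\frac{dt}{\sqrt t\,(v+t)}.$$
Given approximations $L_t$ to $1/(v+t)$, define
$$\tilde J=\frac{\sqrt m}{2\pi}\|\Delta\|^2\int_0^\infty\frac{L_t}{\sqrt t}\,dt,
\qquad\text{so that}\quad
|\tilde J-J|\le J\sup_{t>0}|1-(v+t)L_t|.\tag{10}$$

Take $N=\lfloor(n+2)/4\rfloor\ge(n-1)/4$ and
$$L_t=g_{N,[s^2+t,\,1+t]}(v+t).\tag{11}$$
As a polynomial in $v$, this has coefficients continuous in $t$. By (9), it is bounded by $2/(s^2+t)$ on $[s^2,1]$. All norms on polynomials of bounded degree are equivalent, so its coefficients are $O(1/(s^2+t))$. The integral in (10) therefore converges coefficient by coefficient.

If $N=0$, then $\tilde J=0$. Otherwise $\tilde J$ has degree at most $2+4(N-1)\le n$. In both cases it is the mean of an estimator. By (9) and (10), its relative error on $\mathcal C_s$ is at most $2e^{-2Ns}\le3e^{-ns/2}$. This completes Theorem 1(a). ∎

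### C.2 Amplifying the variance

Fix $0<\varepsilon\le1/10$. The constants in the next two lemmas depend only on $m$ and $\varepsilon$.

Let $S_r(x)=(1-T_r(1-2x))/2$, so that $S_r(\sin^2\theta)=\sin^2(r\theta)$. On $[0,1]$,
$$\max\{0,\ r^2x-r^4x^2\}\le S_r(x)\le\min\{1,\ r^2x\}.\tag{12}$$
The upper bound follows from $|\sin r\theta|\le r|\sin\theta|$. For the lower bound, $S_r'(0)=r^2$, and two applications of Markov's inequality to $T_r$ give $|S_r''|\le2r^4$.

**Lemma 1.** *There are an integer $r\ge1$, a number $v_1>0$, and a functional $W$ of degree at most $(1+\varepsilon)r$, such that*
$$0\le W\le\min\{1,2r^2v\}\quad\text{always},\qquad W\ge(1-\varepsilon)r^2v\quad\text{if }v\le v_1.$$

*Proof.* Choose an integer $h\ge8/\varepsilon$ with $h^3\ge\ell$, and put $r=h^4$ and $q=h^3$. Form $w$ from $\ell$ pairs as in (3). Since $\|w\|\le1$ and $D=1$, we have $|w(x)-w(y)|\le1$ for all $x,y$.

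Using $q$ further pairs, let $\bar w_P$ and $\bar w_Q$ be the sample means of $w$ under $P$ and $Q$. Define
$$A_P=\int(w-\bar w_P)^2\,dP,\qquad A_Q=\int(w-\bar w_Q)^2\,dQ,\qquad A=1-(1-A_P)(1-A_Q).$$
All three lie in $[0,1]$. Set $W=\mathbb E\,S_r(A)$.

Conditionally on these $\ell+q$ pairs, $A$ is the mean of
$$1-\big(1-(w(X)-\bar w_P)^2\big)\big(1-(w(Y)-\bar w_Q)^2\big)$$
over one new pair $(X,Y)$. Each power $A^i$ is thus the conditional mean of a product over $i$ new pairs. So $W$ has degree at most $\ell+q+r\le(1+\varepsilon)r$.

Put $u_P=\operatorname{Var}_Pw$ and $e_P=\bar w_P-\int w\,dP$, and likewise for $Q$. Then $A_P=u_P+e_P^2$, and
$$\mathbb E[e_P^2\mid w]=\frac{u_P}q,\qquad \mathbb E[e_P^4\mid w]\le\frac{u_P}{q^3}+\frac{3u_P^2}{q^2}.$$
Hence $\mathbb E[A_P^2\mid w]\le6u_P^2+u_P/q^3$. By (3) and (1),
$$\mathbb E(u_P+u_Q)=v,\qquad u_P+u_Q=\langle w,\Sigma w\rangle\le\|\Sigma\|_{\rm HS}\le\sqrt{\ell v}.$$
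So $Z=A_P+A_Q$ satisfies
$$\mathbb EZ=(1+1/q)\,v,\qquad \mathbb EZ^2\le\big(12\sqrt{\ell v}+2q^{-3}\big)\,v.$$

Since $Z-Z^2\le A\le Z$, inequality (12) gives $0\le W\le\min\{1,2r^2v\}$ and
$$W\ge r^2\,\mathbb EZ-2r^4\,\mathbb EZ^2\ge r^2v\big(1-24r^2\sqrt{\ell v}-4/h\big).$$
We have $4/h\le\varepsilon/2$. Define $v_1$ by $24r^2\sqrt{\ell v_1}=\varepsilon/2$. ∎

**Lemma 2.** *There are an integer $K$, a number $v_2\in(0,1/32]$, and a functional $G$ of degree at most $(1+2\varepsilon)K-4$, such that*
$$\frac\varepsilon{K^2}\le G\le1+\varepsilon\quad\text{and}\quad vG\le\frac{1+3\varepsilon}{K^2}\quad\text{always},\qquad G\ge1-\varepsilon\quad\text{if }v\le v_2.$$

*Proof.* For an integer $R$, let $F_R(x)=S_R(x)/(R^2x)$, a polynomial of degree $R-1$. By (12),
$$\max\{0,1-R^2x\}\le F_R(x)\le\min\{1,1/(R^2x)\}\qquad\text{on }[0,1].$$
Put $K=Rr$ and $j=\lceil2\log K/v_1\rceil$. Choose $R$ so large that $4j+4\le\varepsilon K$, and define
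$$G=F_R(W)\,(1-v)^j+\varepsilon/K^2.$$
Its degree is at most $(1+\varepsilon)K+4j\le(1+2\varepsilon)K-4$, and $\varepsilon/K^2\le G\le1+\varepsilon$.

If $0<v\le v_1$, Lemma 1 gives $vF_R(W)\le v/(R^2W)\le(1+2\varepsilon)/K^2$. If $v>v_1$, then $v(1-v)^j\le e^{-jv_1}\le K^{-2}$. In both cases $vG\le(1+3\varepsilon)/K^2$.

Finally, $G\ge1-R^2W-jv\ge1-(2K^2+j)v$. Take $v_2=\varepsilon/(2K^2+j)$. ∎

### C.3 The sharp exponent

We now prove Theorem 1(b). Set
$$t_1=\frac\varepsilon{K^2},\qquad I=\Big[(1-\varepsilon)s^2,\ \frac{1+5\varepsilon}{K^2}\Big],\qquad M=\Big\lfloor\frac n{(1+2\varepsilon)K}\Big\rfloor,\qquad \gamma=\frac1{1+2\varepsilon}\sqrt{\frac{1-\varepsilon}{1+5\varepsilon}}.$$
Suppose $s^2\le t_1v_2$. This implies $Ks\le1/5$ and $t_1\ge32s^2$. We claim that on $\mathcal C_s$,
$$(v+t)G\in I\qquad\text{for }0\le t\le t_1.\tag{13}$$
Indeed, if $v\le v_2$ then $vG\ge(1-\varepsilon)s^2$, and otherwise $vG\ge v_2t_1\ge s^2$. For the upper end, Lemma 2 gives $(v+t)G\le(1+3\varepsilon+\varepsilon(1+\varepsilon))/K^2$.

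For $t\le t_1$, replace (11) by
$$L_t=G\,g_{M,I}\big((v+t)G\big).$$
Then $\|\Delta\|^2L_t$ is a polynomial in $t$ whose coefficients are functionals of degree at most $M(1+2\varepsilon)K\le n$. By (9) and (13),
$$|1-(v+t)L_t|\le2e^{2Ks}e^{-2\gamma ns}\le3e^{-2\gamma ns}.$$

For $t>t_1$, keep (11). Here $(s^2+t)/(1+t)\ge t_1/2\ge16s^2$, so
$$|1-(v+t)L_t|\le2e^{-8Ns}\le2e^{-2(n-1)s}\le3e^{-2\gamma ns}.$$

The functional $\tilde J$ in (10) again has degree at most $n$. An unbiased estimator of $\tilde J$ therefore has relative bias at most $3e^{-2\gamma ns}$ for $J$ on $\mathcal C_s$. Choose $\varepsilon$ so that $2\gamma\ge2-\eta$, and let $s_0=\sqrt{t_1v_2}$. The asymptotic formula follows by combining this with the lower bound in (a). ∎

## D The limit at the critical sample size

**Lemma 3.** *The function $\mathcal A$ is continuous on $(0,\infty)$. Let $0<c_-<c_+$ and $\omega=\sqrt{c_-/(c_+-c_-)}$. If $\omega\to0$ and $N\omega\to\tau\in(0,\infty)$, then*
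$$\sqrt{c_-}\,E_N(p^{-1/2};[c_-,c_+])\to\mathcal A(2\tau).$$

*Proof.* Let $\psi(x)=(1+x^2)^{-1/2}$. Rescaling the variable gives $|\mathcal A(\lambda\tau)-\mathcal A(\tau)|\le\|\psi(\lambda\,\cdot)-\psi\|_\infty$. This tends to zero as $\lambda\to1$, proving continuity.

Substitute $p=c_-+(c_+-c_-)\sin^2(\omega x)$. The quantity in the lemma becomes the least uniform error $e_\omega$ in approximating
$$\psi_\omega(x)=\psi\big(\sin(\omega x)/\omega\big)$$
by linear combinations of $\cos(2j\omega x)$, $0\le j\le N$. On the period $|x|\le\pi/(2\omega)$, the difference $\psi_\omega-\psi$ tends to zero uniformly. This is because it does so on bounded sets, and both functions are at most $\pi/(2|x|)$ on that period.

*Lower limit.* The best approximants $g_\omega$ are bounded by $2$ on $\mathbb R$, so $|g_\omega(z)|\le2e^{2N\omega|\operatorname{Im}z|}$. Take a subsequence realizing $\liminf e_\omega$. By Montel's theorem, a further subsequence converges locally uniformly to an entire $g$ of type at most $2\tau$. Then $\mathcal A(2\tau)\le\|g-\psi\|_\infty\le\liminf e_\omega$.

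*Upper limit.* Let $0<\tau'<\tau$, and let $g$ be entire of type at most $2\tau'$ and bounded on $\mathbb R$. Symmetrizing does not increase $\|g-\psi\|_\infty$, so take $g$ even and real on $\mathbb R$. With $\chi(x)=\sin^2(\omega x)/(\omega x)^2$, define
$$\tilde g(x)=\sum_{j\in\mathbb Z}(g\chi)(x+j\pi/\omega),$$
and define $\tilde\psi$ in the same way.

The function $g\chi$ is integrable and has type at most $2\tau'+2\omega$. By the Paley–Wiener theorem, its Fourier transform vanishes beyond that frequency, and so do the Fourier coefficients of $\tilde g$. Since eventually $2\tau'+2\omega\le2N\omega$, the function $\tilde g$ is an admissible approximant.

The weights $\chi(x+j\pi/\omega)$ are nonnegative and sum to one, so $\|\tilde g-\tilde\psi\|_\infty\le\|g-\psi\|_\infty$. For $|x|\le\pi/(2\omega)$, the bound $1-\chi(x)\le\omega^2x^2/3$ gives
$$|\tilde\psi(x)-\psi(x)|\le\frac{2\omega}\pi+(1-\chi(x))\psi(x)\le2\omega.$$
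Hence $\limsup e_\omega\le\mathcal A(2\tau')$. Let $\tau'\uparrow\tau$. ∎

*Proof of Theorem 1(c).* The function $f$ of Appendix B satisfies $(1-p)p^{-1/2}\le f(p)\le p^{-1/2}$, so $|f(p)-p^{-1/2}|\le1$. By (6) and Lemma 3,
$$\beta_n(s)\ge s\,E_n(p^{-1/2};[a_-,a_+])-s\ \longrightarrow\ \mathcal A(2\tau).$$

For the upper bound, fix $\varepsilon$ and use the notation of Appendix C.3. Let $g$ be the best approximation of degree at most $M-1$ to $x^{-1/2}$ on $I$. The functional $\frac{\sqrt m}2\|\Delta\|^2g(vG)$ has degree at most $n$, so it is the mean of an estimator. By (13),
$$\beta_n(s)\le s\,E_{M-1}(x^{-1/2};I)+\sup_{\mathcal C_s}\ s\,\big|(vG)^{-1/2}-v^{-1/2}\big|.$$
By Lemma 3, the first term tends to $(1-\varepsilon)^{-1/2}\mathcal A(2\gamma\tau)$.

In the second term, pairs with $v\le v_2$ contribute at most $|G^{-1/2}-1|\le\varepsilon$. Pairs with $v>v_2$ contribute at most $sK/\sqrt{\varepsilon v_2}$, which tends to zero. Therefore
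$$\limsup\beta_n(s)\le(1-\varepsilon)^{-1/2}\mathcal A(2\gamma\tau)+\varepsilon.$$
As $\varepsilon\to0$ we have $\gamma\to1$, and continuity of $\mathcal A$ completes the proof. ∎
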